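\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\begin{document}

\title[Kernels of generalized Hessians]{A classification of kernels of generalized Hessians, with stability results for regularized least-squares problems}
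\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lipschitz stability of a convex regularized least-squares problem is governed by the kernel of the generalized Hessian of the regularizer. We determine which sets occur as such kernels. For arbitrary convex functions they are exactly the closed symmetric cones. For semialgebraic convex functions there are further obstructions, of a projective-geometric nature, and we find all of them. The same two classifications hold for coderivatives of maximally monotone operators. In particular, for a semialgebraic function with quadratic growth, at a relative interior point of a face of less than full dimension, the sum of the kernel and the subspace parallel to the face has empty interior. This is the only additional restriction, and it forces the kernel to equal that subspace when the face has codimension one. As an application, we describe all patterns of stable and unstable designs that a norm with quadratic growth can produce at a face consisting of a single ray.
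\end{abstract}

\maketitle

\section{Introduction}

How a regularized estimator reacts to perturbations of its data is a basic question of sensitivity analysis \cite{DR}. Consider the problem
\begin{equation}\label{eq:LS}
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|^2+\lambda r(x)
\end{equation}
with $r$ closed, proper and convex, and let $S(A,b,\lambda)$ be its solution set. Suppose that $\bar x\in S(\bar A,\bar b,\bar\lambda)$ has nonzero residual, and put $\bar v:=\bar A^T(\bar b-\bar A\bar x)/\bar\lambda$. Then $S$ is locally single-valued and Lipschitz exactly when
\begin{equation}\label{eq:crit}
\ker\bar A\cap\ker\partial^2r(\bar x|\bar v)=\{0\},
\end{equation}
where $\partial^2r$ is the generalized Hessian (see Proposition~\ref{prop:crit}). The regularizer thus enters through a single cone.

Smulansky, Hoheisel and Nghia \cite[Theorem 4.6]{SHN} compare this cone with the \emph{face} $\partial r^*(\bar v)$. They prove the \emph{kernel formula}
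\begin{equation}\label{eq:formula}
\ker\partial^2r(\bar x|\bar v)=\para\partial r^*(\bar v)
\end{equation}
when $r^*$ is $\mathcal C^2$-cone reducible. For general $r$ they place the right-hand side in the union of the kernel and its negative, and they give an example in which the kernel is a pair of lines. This suggests a question which, to our knowledge, has not been considered:
\begin{quote}
\emph{Which sets are kernels of generalized Hessians, and what does the face say about the kernel when \eqref{eq:formula} fails?}
\end{quote}

\subsection{Contributions} Our answer has three parts.
\medskip

\noindent I) The kernel is always a closed symmetric cone containing $\para\partial r^*(\bar v)$. Every such cone occurs, with any prescribed compact face, for a $\mathcal C^{1,1}$ function with quadratic growth (Theorem~\ref{thm:all}).
\medskip

\noindent II) The regularizers used in practice are mostly semialgebraic, and one might expect their kernels to be the closed symmetric semialgebraic cones. This is false: the double Lorentz cone never occurs, and the class of kernels is not closed under unions. Theorem~\ref{thm:tame} classifies all pairs
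\[
\big(\ker D\partial r(\bar x|\bar v),\ \ker\partial^2r(\bar x|\bar v)\big)
\]
for semialgebraic convex $r$, with no further hypothesis. The first cone plays the same role for isolated calmness as the second does for Lipschitz stability \cite{DR,NP}. Maximally monotone operators produce no new cones, either here or in I).
\medskip

\noindent III) Theorem~\ref{thm:growth} classifies the kernels of semialgebraic functions with quadratic growth whose face is polyhedral near $\bar x$. If $\bar x\in\ri\partial r^*(\bar v)$ and the face is not full-dimensional, the only restriction beyond semialgebraicity and I) is that
\begin{equation}\label{eq:thin}
\ker\partial^2r(\bar x|\bar v)+\para\partial r^*(\bar v)\quad\text{has empty interior.}
\end{equation}
So \eqref{eq:thin} is exactly what survives of the kernel formula in this class. It yields \eqref{eq:formula}, without cone reducibility, for faces of codimension one (Corollary~\ref{cor:thin}). The consequences for \eqref{eq:LS} are drawn in Section~\ref{sec:stab}.

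\subsection{Recent related work}
The subspace in \eqref{eq:formula} entered stability theory through Nghia \cite{N} and Cui, Hoheisel, Nghia and Sun \cite{CHNS}. For piecewise linear-quadratic functions, the kernel is a finite union of subspaces by Mordukhovich and Rockafellar \cite[Theorem 4.1]{MR}.\footnote{Formula \eqref{eq:formula} is also asserted in \cite[Theorem 5.12]{SHN} for penalties $\theta_{\mathcal P,B}\circ M$. That statement needs an additional hypothesis: the function in \cite[Example 5.9]{SHN}, which violates \eqref{eq:formula}, has this form with $\mathcal P=\{(v,\tau)\mid\|v\|_1\le\tau\}$, $B=I$ and $Mx=(x,0)$. We do not use it.} Gfrerer and Outrata \cite{GO} showed that strong metric regularity of a monotone operator is decided by the limits of tangent spaces to its graph. Our starting point, Proposition~\ref{prop:limit}, is a vector-by-vector version of their result.

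Two geometric ideas lie behind the obstructions. Ewald, Larman and Rogers \cite{ELR} proved that the directions of segments in the boundary of a convex body form a null set, and \eqref{eq:thin} can be viewed as an infinitesimal analogue. Unlike their theorem, it fails for general convex functions. L\^e and Teissier \cite{LT} described limits of tangent hyperplanes to a complex variety through projective duals of cones; see \cite{OW} for real surfaces. We borrow from this theory the device of differentiating a family of curves that end at the singular point. For realization theorems concerning first-order subdifferentials, see \cite{BMW}.

\subsection{Organization}
Section~\ref{sec:prelim} collects background, and Section~\ref{sec:limit} describes the kernel by tangent vectors. Section~\ref{sec:obstr} derives the obstructions, and Section~\ref{sec:class} shows that there are no others. Stability results and open questions follow in Sections~\ref{sec:stab} and~\ref{sec:final}.
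\medskip

\noindent\emph{Notation:} $\B$ is the closed unit ball, $d(\cdot,C)$ the distance to $C$, and $Z^\circ$ the polar of a cone $Z$. For convex $C$ we write $\ri C$ for its relative interior and $\para C:=\lin(C-C)$. The tangent and limiting normal cones are $T_C$ and $N_C$. A cone $K$ is \emph{symmetric} if $K=-K$. Cones need not be convex.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from variational analysis}
We follow \cite{RW}. Let $F:\R^n\rightrightarrows\R^n$ be maximally monotone, let $\Gamma:=\gph F$, and let $(\bar x,\bar v)\in\Gamma$. The kernels of the graphical derivative and of the coderivative are
\begin{align*}
\ker DF(\bar x|\bar v)&=\{w\mid (w,0)\in T_\Gamma(\bar x,\bar v)\},\\
\ker D^*F(\bar x|\bar v)&=\{w\mid (0,-w)\in N_\Gamma(\bar x,\bar v)\}.
\end{align*}
For closed, proper, convex $g$ we set $\partial^2g:=D^*\partial g$. We say that $g$ has \emph{quadratic growth} at $(\bar x,\bar v)$ if, for some $\kappa$,
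\[
d(x,\partial g^*(\bar v))\le\kappa\|v-\bar v\|\qquad\text{for all }(x,v)\in\gph\partial g\text{ near }(\bar x,\bar v).
\]
This is equivalent to the usual growth inequality \cite{AG}. Until Section~\ref{sec:stab} we translate so that $(\bar x,\bar v)=(0,0)$.

The resolvent $J:=(I+F)^{-1}$ is nonexpansive, and $z\mapsto(J(z),z-J(z))$ is a bi-Lipschitz map of $\R^n$ onto $\Gamma$. We use it to transfer null sets and density points to $\Gamma$. A point $\zeta\in\Gamma$ is \emph{regular} if $J$ has a derivative $B$ at the corresponding $z$, and almost every point is regular. At such a point, $T_\Gamma(\zeta)=\{(Bd,d-Bd)\mid d\in\R^n\}$ is a subspace on which $\ip{\dot x}{\dot v}\ge0$. If $F=\partial g$, then $J$ is a gradient and $B$ is symmetric. The Cauchy--Schwarz inequality for $B(I-B)$ then gives
\begin{equation}\label{eq:CS}
\ip{\dot x_1}{\dot v_2}^2\le\ip{\dot x_1}{\dot v_1}\ip{\dot x_2}{\dot v_2}\qquad\text{for }(\dot x_1,\dot v_1),(\dot x_2,\dot v_2)\in T_\Gamma(\zeta).
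\end{equation}

\subsection{Tools from semialgebraic geometry}
\emph{Nash} means semialgebraic and analytic. Besides the Tarski--Seidenberg principle and basic dimension theory, we use three standard facts. See \cite{BCR,vdDM} for the first two and \cite{Paw} for the third, which is Puiseux's theorem with parameters.
\begin{itemize}
\item[(S1)] A semialgebraic family of nonempty sets has a semialgebraic selection. Each point in the closure of a semialgebraic set is the limit of a curve in the set, and these curves can be chosen to form a semialgebraic family.
\item[(S2)] The domain and the image of a semialgebraic map have finite partitions into Nash manifolds such that each part of the domain is mapped into a part of the image by a Nash submersion. The first partition can be taken to refine any given finite semialgebraic partition.
\item[(S3)] Let $M$ be a Nash manifold, and let $\varphi(w,t)$ be a semialgebraic function defined for $w\in M$ and $0<t<\delta(w)$. Each point of a dense open semialgebraic subset of $M$ has a neighborhood on which, for small $t$, either $\varphi\equiv0$ or $\varphi=t^{a}\tilde\varphi(w,t^{1/N})$. Here $a\in\mathbb Q$, $N\in\mathbb N$, and $\tilde\varphi$ is analytic and nonzero up to $t=0$.
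\end{itemize}
The following two lemmas are routine, and we include short proofs.

\begin{lemma}[Defining maps]\label{lem:define}
Let $M\subseteq\R^n\setminus\{0\}$ be a Nash manifold. There is a semialgebraic $\mathcal C^2$ map $q$ on $\R^n$, vanishing on $M\cup\{0\}$, such that $\ker Dq=T_M$ on $M$ and $Dq=0$ at all other zeros of $q$. If $M$ is a hypersurface with a continuous unit normal field, then $q$ can be taken real-valued.
\end{lemma}

\begin{proof}
Let $U\not\ni0$ be a Nash tubular neighborhood of $M$ with orthogonal retraction $\pi$ \cite[Corollary 8.9.5]{BCR}. Put $p:=\mathrm{id}-\pi$ or, in the hypersurface case, let $p$ be the signed distance. Choose a semialgebraic $\mathcal C^2$ function $\chi\ge0$ with zero set $\R^n\setminus U$ \cite[4.22]{vdDM}. By the {\L}ojasiewicz inequality \cite[Proposition 2.6.4]{BCR}, $p$ and its first two derivatives are dominated on bounded sets by a negative power of $\chi$. Hence $q:=\chi^Np$, extended by zero, works for large $N$.
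\end{proof}

A \emph{conic manifold} is a Nash submanifold $Y$ of $\R^n\setminus\{0\}$ that is invariant under positive scaling. Its \emph{projective dual} is $Y^\vee:=\bigcup_{\nu\in Y}T_Y(\nu)^\perp$.

\begin{lemma}[Projective duals]\label{lem:dual}
Let $V\neq\R^n$ be a subspace.
\begin{itemize}
\item[(a)] If $Y\subseteq V^\perp$ is a conic manifold, then $\dim Y^\vee<n$ and $Y^\vee+V=Y^\vee$.
\item[(b)] If $K$ is a semialgebraic cone and $K+V$ has empty interior, then $K\setminus V$ is covered by the duals of finitely many conic manifolds in $V^\perp$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The normal bundle of $Y$ has dimension $n$, and each fiber of its projection onto $Y^\vee$ contains a ray. Every normal space contains $V$.

(b) The unit vectors of $(K+V)\cap V^\perp$ form a set of dimension at most $\dim V^\perp-2$. Partition it into Nash manifolds. By (S1), select a unit vector $\nu(w)\in V^\perp$ orthogonal to $w$ and to the tangent space at $w$, and refine the partition by applying (S2) to $\nu$. Differentiating $\ip{w}{\nu(w)}=0$ gives $w\perp\rge D\nu(w)$. So $w\in Y^\vee$, where $Y$ is the cone over the part of the image containing $\nu(w)$. Now use $Y^\vee+V=Y^\vee$.
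\end{proof}

\section{The kernel as a limit of tangent directions}\label{sec:limit}

The kernel is defined by normal vectors. Monotonicity allows us to compute it from tangent vectors, and to ignore any null set while doing so.

\begin{proposition}\label{prop:limit}
Let $F$ be maximally monotone with $0\in F(0)$, and let $\Gamma'\subseteq\Gamma$ be a set of regular points of full measure. For $w\in\R^n$ the following are equivalent:
\begin{itemize}
\item[(a)] $w\in\ker D^*F(0|0)$;
\item[(b)] there are $\zeta_k,\zeta_k'\to0$ in $\Gamma$ and $\tau_k>0$ with $(\zeta_k'-\zeta_k)/\tau_k\to(w,0)$;
\item[(c)] there are $\zeta_k\to0$ in $\Gamma'$ and $\dot\zeta_k\in T_\Gamma(\zeta_k)$ with $\dot\zeta_k\to(w,0)$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume $w\ne0$. Let $\mathcal B$ be the compact set of limits of $DJ(z_k)$, where $z_k\to0$ and the $z_k$ correspond to points of $\Gamma'$. Then (c) says that $Bw=w$ for some $B\in\mathcal B$. As $\|B\|\le1$, the conditions $Bw=w$, $B^Tw=w$ and $\ip{w}{Bw}\ge\|w\|^2$ are equivalent. By \cite[Proposition 9.24 and Theorem 9.61]{RW}, for every $u$,
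\begin{equation}\label{eq:sandwich}
\mathcal B^Tu\subseteq D^*J(0)(u)=\partial\ip{u}{J}(0)\subseteq\conv(\mathcal B^Tu).
\end{equation}
The isomorphism $(z,x)\mapsto(x,z-x)$ maps $\gph J$ onto $\Gamma$. It turns (a) into $u\in D^*J(0)(u)$ with $u=-w$. Now $u$ is an extreme point of the ball $\|u\|\B$, which contains $\mathcal B^Tu$. By \eqref{eq:sandwich}, (a) therefore holds if and only if $u\in\mathcal B^Tu$, which is (c).

Approximating tangent vectors by secants shows that (c) implies (b). If (b) holds, the Clarke directional derivative of $\ip{w}{J}$ at $0$ in direction $w$ is at least $\|w\|^2$. By \eqref{eq:sandwich} it equals $\max_{B\in\mathcal B}\ip{w}{Bw}$, so (c) holds.
\end{proof}

In particular, the assumption of twice epi-differentiability in \cite[Theorem 4.6]{SHN} can be dropped.

\begin{corollary}\label{cor:basic}
Put $K:=\ker D^*F(0|0)$ and $Z:=\ker DF(0|0)$.
\begin{itemize}
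\item[(a)] $K$ is a closed symmetric cone containing $\para F^{-1}(0)$.
\item[(b)] If $F$ is semialgebraic, then so are $K$ and $Z$, and $Z$ is a closed convex cone with $\lin Z\subseteq K$. Moreover, $\nu\in Z^\circ$ for all $(\xi,\nu)\in T_\Gamma(0)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By definition $K$ is a closed cone, and condition (b) above is symmetric. For $x,x'$ in the convex set $F^{-1}(0)$, the points $(tx,0)$ and $(tx',0)$ with $t\downarrow0$ show that $x'-x\in K$.

(b) The sets are semialgebraic by Tarski--Seidenberg. Being semialgebraic and Lipschitz, $J$ has directional derivatives. So $T_\Gamma(0)$ consists of the pairs $(J'(0;d),d-J'(0;d))$ and is a monotone set. The cone $Z$ is the fixed point set of the nonexpansive map $J'(0;\cdot)$, hence closed and convex. For $\xi,\xi'\in Z$, the points of $\Gamma$ corresponding to $t\xi$ and $t\xi'$ show that $\xi'-\xi\in K$. Finally, if $(\xi,\nu)\in T_\Gamma(0)$ and $\xi'\in Z$, then $\ip{\xi-s\xi'}{\nu}\ge0$ for all $s>0$, so $\ip{\xi'}{\nu}\le0$.
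\end{proof}

\section{The role of semialgebraicity}\label{sec:obstr}

The following condition will turn out to characterize semialgebraic kernels.

\begin{definition}[Admissible pairs]
Let $Z,K\subseteq\R^n$ be closed semialgebraic cones, with $Z$ convex, $K$ symmetric and $\lin Z\subseteq K$. The pair $(Z,K)$ is \emph{admissible} if there are finitely many conic manifolds $Y_j\subseteq Z^\circ$ and $X_i\subseteq Z$ such that each $w$ in a dense subset of $K\setminus\lin Z$ has one of the following properties:
\begin{itemize}
\item[(N)] $w\in Y_j^\vee$ for some $j$;
\item[(T)] $w+T_{X_i}(\xi)\subseteq K$ for some $i$ and some $\xi\in X_i$.
\end{itemize}
The pair is \emph{normally admissible} if this can be achieved with (N) alone.
\end{definition}

Since $K$ is a closed symmetric cone, (T) says that $K$ contains the subspace $\R w+T_{X_i}(\xi)$.

\begin{proposition}\label{prop:nec}
If $F$ is semialgebraic and maximally monotone with $0\in F(0)$, then $Z:=\ker DF(0|0)$ and $K:=\ker D^*F(0|0)$ form an admissible pair.
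\end{proposition}

\begin{proof}
In view of Corollary~\ref{cor:basic}, we only have to find the manifolds. Partition $K\setminus\lin Z$ into finitely many Nash manifolds, and let $M$ be one of them. Let $\Gamma'$ consist of the nonzero regular points. By Proposition~\ref{prop:limit} and (S1) there are semialgebraic maps
\begin{equation}\label{eq:wing}
\zeta(w,t)=(x,v)\in\Gamma',\qquad (w',u)(w,t)\in T_\Gamma(\zeta(w,t)),
\end{equation}
defined for $w\in M$ and small $t>0$, with $\zeta\to0$ and $(w',u)\to(w,0)$ as $t\downarrow0$. Along each curve, $\|\zeta\|$ is positive, semialgebraic and tends to $0$. We may therefore reparametrize so that $\|\zeta(w,t)\|=t$.

Put $(\xi(w),\nu(w)):=\lim_{t\downarrow0}\zeta(w,t)/t$. This is a unit vector of $T_\Gamma(0)$, so $\nu(w)\in Z^\circ$. By (S3), after passing to a dense open subset of $M$, the maps $\xi$ and $\nu$ are smooth, and $\nu$ is locally either nonzero or identically zero. Moreover, for $d\in T_M(w)$,
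\begin{equation}\label{eq:derivs}
\partial_t\zeta\to(\xi(w),\nu(w)),\qquad t^{-1}\partial_d\zeta\to(D\xi(w)d,D\nu(w)d),
\end{equation}
where $\partial_d$ is the derivative in $w$ along $d$. The vectors on the left lie in the subspace $T_\Gamma(\zeta)$, as does $(w',u)$.

Suppose that $\nu(w)\neq0$, and let $(\xi',\nu')$ be either limit in \eqref{eq:derivs}. Monotonicity of $T_\Gamma(\zeta)$ gives, in the limit, $\ip{sw+\xi'}{\nu'}\ge0$ for all $s\in\R$. Thus $w\perp\nu'$, that is,
\begin{equation}\label{eq:perp}
w\perp\R\nu(w)+\rge D\nu(w).
\end{equation}
Apply (S2) to $\nu/\|\nu\|$, and let the $Y_j$ be the cones over the parts of the image. The tangent space at $\nu(w)$ is contained in $\R\nu(w)+\rge D\nu(w)$, so $w$ satisfies (N).

Suppose instead that $\nu\equiv0$ near $w$. Then $\xi(w)$ is a unit vector of $Z$. By \eqref{eq:derivs}, every vector $(w+s\xi(w)+D\xi(w)d,\,0)$ is a limit of tangent vectors at the points $\zeta(w,t)$. Proposition~\ref{prop:limit} gives
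\[
w+\R\xi(w)+\rge D\xi(w)\subseteq K.
\]
Applying (S2) to $\xi$ in the same way produces manifolds $X_i$ for which (T) holds.
\end{proof}

Quadratic growth toward a polyhedral face makes the second alternative unnecessary. The difficulty is that $x$ may move much faster than $v$ along the curves \eqref{eq:wing}. We overcome it with \eqref{eq:CS}.

\begin{proposition}\label{prop:necgrowth}
Let $g$ be closed, proper, convex and semialgebraic, with quadratic growth at $(0,0)\in\gph\partial g$. Suppose that $\partial g^*(0)$ coincides near $0$ with a polyhedral cone $Z$. Then $Z$ and $K:=\ker\partial^2g(0|0)$ form a normally admissible pair.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:basic} we may assume that $\lin Z\ne\R^n$. The points of $\Gamma$ with $v=0$ then form a null set, which we remove from $\Gamma'$. Choose $M$ and the curves \eqref{eq:wing} as before, but parametrize them so that $\|v(w,t)\|=t$. Put $\nu(w):=\lim_{t\downarrow0} v(w,t)/t$, a unit vector. By monotonicity,
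\begin{equation}\label{eq:mono}
\ip{v}{x-f}\ge0\qquad\text{for all }f\in Z\text{ in a fixed neighborhood of }0.
\end{equation}
Dividing by $t$ and using $x\to0$, we obtain $\nu(w)\in Z^\circ$.

Let $a_1,\dots,a_p$ generate $Z$. Write $x=\sum_i\mu_ia_i+e$, where the sum is the projection of $x$ onto $Z$. By Carath\'eodory's theorem and (S1), the coefficients $\mu_i(w,t)\ge0$ can be chosen semialgebraic and $O(\|x\|)$. Quadratic growth gives $\|e\|\le\kappa t$. Taking $f=x-e\pm\mu_ia_i$ in \eqref{eq:mono} gives
\begin{equation}\label{eq:compl}
\mu_i\,|\ip{a_i}{v}|\le\ip{v}{e}\le\kappa t^2\qquad(i=1,\dots,p).
\end{equation}

Apply (S3) to the functions $\mu_i$ and $\ip{a_i}{v}$ and to the coordinates of $e$ and $v$. Fix $w$ in the resulting dense open set, and let $\mathcal D$ be either $t\partial_t$ or $\partial_d$ with $d\in T_M(w)$. Each of these functions $\varphi$ satisfies $\mathcal D\varphi=O(|\varphi|)$ as $t\downarrow0$. By \eqref{eq:compl},
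\[
\ip{\mathcal Dx}{\mathcal Dv}=\sum_i(\mathcal D\mu_i)\,\mathcal D\ip{a_i}{v}+\ip{\mathcal De}{\mathcal Dv}=O(t^2).
\]
Both $(w',u)$ and $(\mathcal Dx,\mathcal Dv)$ lie in $T_\Gamma(\zeta)$, and $u\to0$. Hence \eqref{eq:CS} yields
\[
\ip{w'}{\mathcal Dv}^2\le\ip{w'}{u}\ip{\mathcal Dx}{\mathcal Dv}=o(t^2).
\]
Since $\mathcal Dv/t$ tends to $\nu(w)$ or to $D\nu(w)d$, we arrive at \eqref{eq:perp}. Property (N) follows as before.
\end{proof}

\section{Classification of kernels}\label{sec:class}

\subsection{A construction}
We prescribe the kernel by giving the conjugate a kink along a suitable hypersurface. Let $C\ni0$ be compact and convex, and put $Z:=T_C(0)$. Let $\psi:\R^n\to[0,\infty)$ be convex with $\psi(x)=o(\|x\|^2)$ as $x\to0$. Define
\[
\eta(v):=\max\{\|v\|^4-d(v,Z^\circ)^2,0\}^2,\qquad
h_0(v):=\max_{f\in C}\{\ip{v}{f}-\psi(f)-\|f\|\eta(v)\}.
\]
The gradient of $\eta$ is locally Lipschitz and vanishes wherever $\eta$ does, in particular at $0$. Since $\ip{v}{f}\le\|f\|\,d(v,Z^\circ)$ for $f\in C$, we have
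\begin{equation}\label{eq:regions}
\begin{aligned}
h_0&=0&&\text{on }\Omega_0:=\{v\mid d(v,Z^\circ)<\eta(v)\},\\
h_0&=(\psi+\delta_C)^*&&\text{on }\Omega_1:=\{v\mid d(v,Z^\circ)>\|v\|^2\},
\end{aligned}
\end{equation}
where $\delta_C$ is the indicator function. These open sets are disjoint, neither contains $0$, and $\Omega_0\supseteq Z^\circ\setminus\{0\}$.

\begin{lemma}\label{lem:build}
Let $q:\R^n\to\R$ be $\mathcal C^2$ with $q(0)=0$ and $\nabla q(0)=0$. Suppose that $h_0$ is $\mathcal C^2$ near each point of $\Sigma:=\{v\mid q(v)=0,\ \nabla q(v)\ne0\}$. For large $\gamma$, the function
\[
g:=h^*,\qquad h:=h_0+|q|+\tfrac\gamma2\|\cdot\|^2+\delta_\B,
\]
is convex and $\mathcal C^{1,1}$ with $\nabla g(0)=0$, and the following hold:
\begin{itemize}
\item[(a)] $\ker D\partial g(0|0)=Z$. If $\psi=0$, then $\partial g^*(0)=C$ and $g$ has quadratic growth at $(0,0)$.
\item[(b)] With $E(v):=\rge\nabla^2h_0(v)+\R\nabla q(v)$,
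\[
\ker\partial^2g(0|0)\subseteq\lin C\ \cup\ \Limsup_{\Sigma\ni v\to0}E(v).
\]
\item[(c)] Let $v_k\to0$ in $\Sigma$ with $\nabla h_0(v_k)\to0$, and let $d_k\to0$ with $d_k\perp\nabla q(v_k)$. If $\nabla^2h_0(v_k)d_k+s_k\nabla q(v_k)\to w$ for some $s_k\in\R$, then $w\in\ker\partial^2g(0|0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $|q|=\max_{|\theta|\le1}\theta q$. On $\B$, the function $h$ is then the maximum of a compact family of $\mathcal C^1$ functions indexed by $(f,\theta)$. For large $\gamma$ these are uniformly strongly convex, so $g$ is $\mathcal C^{1,1}$. The maximizers $f$ in $h_0(v)$ form a convex set $\Phi(v)$, on which the norm is affine if $\eta(v)>0$. Hence the active gradients form a convex set. So, for $\|v\|<1$, we have $(x,v)\in\Gamma:=\gph\partial g$ if and only if
\begin{equation}\label{eq:graph}
x=f-\|f\|\nabla\eta(v)+\theta\nabla q(v)+\gamma v,\qquad f\in\Phi(v),\quad\theta\in\partial|\cdot|(q(v)).
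\end{equation}

(a) By \eqref{eq:graph}, $\partial g^*(0)=\{f\in C\mid\psi(f)=0\}$, and $d(x,C)=O(\|v\|)$ on $\Gamma$ near $0$. This gives $\nabla g(0)=0$, the claims for $\psi=0$, and $\ker D\partial g(0|0)\subseteq Z$. For large $\gamma$ we have $h\ge(\psi+\delta_C)^*$ and $h(0)=0$, so $0\le g\le\psi+\delta_C$. As $J$ is the proximal map of $g$, it follows that $\frac12\|J(tf)-tf\|^2\le g(tf)=o(t^2)$ for $f\in C$. Thus $C$, and with it $Z$, lies in $\ker D\partial g(0|0)$.

(b) Split $\Gamma$ into four Borel pieces, according to whether $q(v)>0$, $q(v)<0$, $(q,\nabla q)(v)=0$, or $v\in\Sigma$. Let $\Gamma'$ consist of the regular points that are density points of their piece. At such a point, every tangent vector to $\Gamma$ is tangent to the piece. Given $w$ in the kernel, take $\zeta_k$ and $\dot\zeta_k$ as in Proposition~\ref{prop:limit}(c). We may assume that all $\zeta_k$ lie in one piece.

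On each of the first three pieces, $\theta\nabla q(v)$ is a Lipschitz function of $v$. For two points of such a piece, \eqref{eq:graph} therefore gives
\[
\|(x'-x)-(f'-f)\|\le\|\nabla\eta(v)\|\,\|f'-f\|+L\|v'-v\|
\]
with a fixed constant $L$. Since $f'-f\in\lin C$ and $\nabla\eta(v)\to0$ as $v\to0$, we get $w\in\lin C$.

The fourth piece is parametrized by
\begin{equation}\label{eq:piece}
x=\nabla h_0(v)+\theta\nabla q(v)+\gamma v,\qquad v\in\Sigma,\quad|\theta|\le1.
\end{equation}
Its tangent vectors satisfy $\dot x\in E(v)+(\theta\nabla^2q(v)+\gamma I)\dot v$. As $\dot v_k\to0$, the vector $w$ lies in the outer limit of $E$.

(c) At the point of \eqref{eq:piece} with $v=v_k$ and $\theta=0$, the vector
\[
\big(\nabla^2h_0(v_k)d_k+s_k\nabla q(v_k)+\gamma d_k,\ d_k\big)
\]
is tangent to $\Gamma$. These points tend to $0$ and the vectors tend to $(w,0)$. Approximating them by secants verifies Proposition~\ref{prop:limit}(b).
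\end{proof}

\subsection{Arbitrary convex functions}

\begin{theorem}\label{thm:all}
Let $C\ni0$ be compact and convex. For $K\subseteq\R^n$ the following are equivalent:
\begin{itemize}
\item[(a)] $K=\ker\partial^2g(0|0)$ for a convex $\mathcal C^{1,1}$ function $g$ with $\partial g^*(0)=C$ and quadratic growth at $(0,0)$;
\item[(b)] $K=\ker D^*F(0|0)$ for a maximally monotone $F$ with $F^{-1}(0)=C$;
\item[(c)] $K$ is a closed symmetric cone containing $\para C$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Corollary~\ref{cor:basic}. Assume (c) and take $\psi=0$. If $K=\para C$, apply Lemma~\ref{lem:build} with $q=0$.

Otherwise $Z^\circ\neq\{0\}$, so $\Omega_0$ contains disjoint open balls $B_k$ that converge to $\{0\}$. Let $v_k$ be their centers. Choose unit vectors $w_k\in K$ that cluster at every unit vector of $K$, and smooth functions $\chi_k\ge0$ that are positive exactly on $B_k$. Put
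\[
q(v):=\sum_k\varepsilon_k\chi_k(v)\ip{w_k}{v-v_k},
\]
with $\varepsilon_k>0$ so small that the series converges in $\mathcal C^2$. Then $\Sigma$ is a union of flat discs in $\Omega_0$, and $E=\R w_k$ on the $k$th disc. Lemma~\ref{lem:build}, with $d_k=0$ in part (c), shows that the kernel is $K$.
\end{proof}

\subsection{Semialgebraic convex functions}
A semialgebraic hypersurface cannot consist of infinitely many separate discs. We replace them by tubes, and admissibility tells us where to put the tubes.

\begin{theorem}\label{thm:tame}
For $Z,K\subseteq\R^n$ the following are equivalent:
\begin{itemize}
\item[(a)] $Z=\ker D\partial g(0|0)$ and $K=\ker\partial^2g(0|0)$ for a semialgebraic convex $\mathcal C^{1,1}$ function $g$ with $\nabla g(0)=0$;
\item[(b)] $Z=\ker DF(0|0)$ and $K=\ker D^*F(0|0)$ for a semialgebraic maximally monotone $F$ with $0\in F(0)$;
\item[(c)] $(Z,K)$ is admissible.
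\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:nec}, it remains to show that (c) implies (a). We use Lemma~\ref{lem:build} with $C:=Z\cap\B$. If $K=\lin Z$, take $\psi=0$ and $q=0$. From now on, let $K\ne\lin Z$.
\smallskip

\noindent\emph{Step 1: A hypersurface for} (N). On the unit normal bundle of each $Y_j$, consider the map $(y,e)\mapsto v=y+\|y\|^9e$. Restrict it to the open semialgebraic set where it is an immersion, $v\in\Omega_0$, and the unit normal $\mathbf n$ of the immersed hypersurface satisfies $d(\mathbf n,K)<\|v\|$. Take the union of the images. After removing a semialgebraic set of dimension at most $n-2$, we obtain a Nash hypersurface $\Sigma_0\subseteq\Omega_0$ with a continuous unit normal field. It is dense in every immersed sheet, and all limits of its normals at $0$ lie in $K$.

Let $w\in K\cap Y_j^\vee$ be a unit vector, say $w\perp T_{Y_j}(\nu)$ with $\|\nu\|=1$. Consider the points $(t\nu,w)$ as $t\downarrow0$. Their images $v_t$ satisfy $d(v_t,Z^\circ)\le t^9$ and $\eta(v_t)/t^8\to1$, so $v_t\in\Omega_0$. The range of the differential contains $T_{Y_j}(\nu)^\perp\cap w^\perp$ and, for each $\dot y\in T_{Y_j}(\nu)$, a vector $\dot y+O(t^8)$. Hence the map is an immersion there, with $\mathbf n=\pm w+O(t^8)$. So $(t\nu,w)$ lies in our open set for small $t$, and $\R w$ is a limit of normal lines to $\Sigma_0$ at points tending to $0$.
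\smallskip

\noindent\emph{Step 2: Preparing the $X_i$.} For each $w\in K\setminus\lin Z$ satisfying (T), select an index $i$ and a unit vector $\xi(w)\in X_i$ that witness it. Apply (S2) to $\xi$, refining the partition by index, and replace the $X_i$ by the cones over the parts of the image. The tangent space at $\xi(w)$ can only shrink, so (T) persists. The new $X_i$ are disjoint. Since submersions are open maps, we may also delete from each $X_i$ a nowhere dense cone and retain (T) for a dense subset of these $w$.
\smallskip

\noindent\emph{Step 3: The choice of $\psi$.} Let $q_i$ be the map from Lemma~\ref{lem:define} for $X_i$. The map $p_i(x):=\|x\|^4q_i(x/\|x\|)$ extends to a $\mathcal C^2$ map whose second derivatives are $O(\|x\|^2)$. Put
\[
\psi(x):=\|x\|^4+\varepsilon\sum_i\|p_i(x)\|.
\]
Writing each norm as a maximum of linear functions shows that $\psi-\frac12\|\cdot\|^4$ is convex for small $\varepsilon>0$.

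At $\xi\in X_i$, the subdifferential of $\|p_i\|$ is $Dp_i(\xi)^T\B$, which is a neighborhood of $0$ in $T_{X_i}(\xi)^\perp$. By (S1) there are semialgebraic maps $c$ and $\rho>0$ on $X_i$, positively homogeneous of degree $3$, such that
\[
\Psi_i(\xi,e):=c(\xi)+\rho(\xi)e\in\partial\psi(\xi)\qquad\text{for }e\perp T_{X_i}(\xi),\ \|e\|<2.
\]
By Step 2 we may assume that $c$ and $\rho$ are Nash. We restrict $\Psi_i$ to $\|\xi\|<1$. As $\psi$ is strictly convex,
\begin{equation}\label{eq:inverse}
\nabla(\psi+\delta_C)^*(\Psi_i(\xi,e))=\xi.
\end{equation}
So the $\Psi_i$ are injective, with disjoint images. Along any smooth curve, convexity of $\psi-\frac12\|\cdot\|^4$ gives $\ip{\dot\Psi_i}{\dot\xi}\ge2\|\xi\|^2\|\dot\xi\|^2$. Hence $\dot\Psi_i=0$ forces $\dot\xi=0$, and then $\dot e=0$. The domain of $\Psi_i$ has dimension $n$, so $\Psi_i$ is a diffeomorphism onto an open set. By \eqref{eq:regions} and \eqref{eq:inverse}, $h_0$ is smooth near every point $v=\Psi_i(\xi,e)$ of $\Omega_1$, with
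\begin{equation}\label{eq:range}
\rge\nabla^2h_0(v)=T_{X_i}(\xi).
\end{equation}

\noindent\emph{Step 4: A hypersurface for} (T). Let $\Sigma_1$ consist of the points $v=\Psi_i(\xi,e)\in\Omega_1$ with $\|e\|=1$ for which every unit vector of $T_{X_i}(\xi)+\R e$ has distance less than $\|v\|$ from $K$. This is a Nash hypersurface with a continuous unit normal field $\mathbf n$. The normal at $v$ is orthogonal to $T_{X_i}(\xi)^\perp\cap e^\perp$. It is not orthogonal to $e$, because $\Psi_i$ is a diffeomorphism. Therefore
\begin{equation}\label{eq:span}
T_{X_i}(\xi)+\R\mathbf n=T_{X_i}(\xi)+\R e.
\end{equation}

\noindent\emph{Step 5: Conclusion.} Lemma~\ref{lem:define} provides a real-valued $q$ with $\Sigma=\Sigma_0\cup\Sigma_1$. The function $g$ of Lemma~\ref{lem:build} is semialgebraic, and $\ker D\partial g(0|0)=Z$. Let $K':=\ker\partial^2g(0|0)$. On $\Sigma_0$ the space $E(v)$ is the normal line, and on $\Sigma_1$ it is the space \eqref{eq:span}. Thus Lemma~\ref{lem:build}(b) gives $K'\subseteq K$.

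Conversely, $K'$ contains $\lin Z$ by Corollary~\ref{cor:basic}. It contains every $w\in K$ satisfying (N), by Step 1 and Lemma~\ref{lem:build}(c) with $d_k=0$. Now let $w\notin\lin Z$ satisfy $w+T\subseteq K$, where $T=T_{X_i}(\xi)$ and $\|\xi\|<1$. Let $e$ be the normalized projection of $w$ onto $T^\perp$, and put $v:=\Psi_i(\xi,e)$. Since $\ip{v}{\xi}\ge\psi(\xi)>0$, we have $v\notin Z^\circ$. After shrinking $\xi$, the points $s^3v=\Psi_i(s\xi,e)$ with $0<s\le1$ therefore lie in $\Omega_1$, and hence in $\Sigma_1$. By homogeneity they share the same normal $\mathbf n$, and
\[
\nabla h_0(s^3v)=s\xi,\qquad\nabla^2h_0(s^3v)=s^{-2}H,\qquad H:=\nabla^2h_0(v).
\]
By \eqref{eq:range}, $\rge H=T$ and so $He=0$. As $e\notin\mathbf n^\perp$, it follows that $H(\mathbf n^\perp)=T$. By \eqref{eq:span} we can write $w=Hd+\mu\mathbf n$ with $d\perp\mathbf n$. Lemma~\ref{lem:build}(c), applied to the points $s^3v$ and the vectors $s^2d$ as $s\downarrow0$, gives $w\in K'$. So the closed set $K'$ is dense in $K$, and $K'=K$.
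\end{proof}

\begin{theorem}\label{thm:growth}
Let $Z$ be a polyhedral cone. For $K\subseteq\R^n$ the following are equivalent:
\begin{itemize}
\item[(a)] $K=\ker\partial^2g(0|0)$ for a closed, proper, convex, semialgebraic $g$ that has quadratic growth at $(0,0)$ and whose face $\partial g^*(0)$ coincides with $Z$ near $0$;
\item[(b)] $(Z,K)$ is normally admissible.
\end{itemize}
In this case $g$ can be taken $\mathcal C^{1,1}$, with $\partial g^*(0)=Z\cap\B$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:necgrowth} shows that (a) implies (b). For the converse, carry out Steps 1 and 5 above with $\psi=0$ and $\Sigma_1=\emptyset$, and use Lemma~\ref{lem:build}(a).
\end{proof}

Near a relative interior point, every face coincides with a subspace. There the answer is particularly simple.

\begin{corollary}[What remains of the kernel formula]\label{cor:thin}
Let $V\ne\R^n$ be a subspace. Consider the closed, proper, convex, semialgebraic functions $g$ with quadratic growth at $(0,0)$, $0\in\ri\partial g^*(0)$ and $\para\partial g^*(0)=V$. Their kernels $\ker\partial^2g(0|0)$ are exactly the closed symmetric semialgebraic cones $K\supseteq V$ for which $K+V$ has empty interior.

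In particular, all these functions satisfy the kernel formula at $(0,0)$ if and only if $V$ is a hyperplane.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:growth} with $Z=V$. If $(V,K)$ is normally admissible, then by Lemma~\ref{lem:dual}(a) the set $K+V$ lies in the closure of $V\cup\bigcup_jY_j^\vee$, which has dimension less than $n$. The converse is Lemma~\ref{lem:dual}(b). If $V$ is a hyperplane and $K\ne V$, then $K+V=\R^n$. If $V$ is not a hyperplane, then $K=V\cup\R w$ qualifies for any $w$.
\end{proof}

\begin{example}
(a) Let $K$ be a closed symmetric semialgebraic cone. If $K$ has empty interior, it is the kernel of a semialgebraic convex function, by Corollary~\ref{cor:thin} with $V=\{0\}$. The same is true if $K+\R\xi=K$ for some $\xi\ne0$: take $Z=\R_+\xi$ and $X_1=Z\setminus\{0\}$.

(b) Let $K\ne\R^n$ be such a kernel. The sets $\lin Z$ and $Y_j^\vee$ have dimension less than $n$. So Lebesgue-almost every point of $K$ satisfies (T), and hence lies in a two-dimensional subspace contained in $K$. For $n\ge2$, this excludes the double Lorentz cone $\{w\mid w_1^2+\dots+w_{n-1}^2\le w_n^2\}$. In $\R^2$, the kernels of semialgebraic convex functions are exactly $\{0\}$, the finite unions of lines, and $\R^2$.

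(c) The cone $K=\{w\in\R^3\mid\min\{|w_1|,|w_2|\}\le|w_3|\}$ is a union of two kernels from (a), but it is not the kernel of a semialgebraic convex function. Indeed, suppose that $(Z,K)$ is admissible. Only one-dimensional $X_i$ can witness (T), since otherwise $K=\R^3$. So almost every point of $K$ lies in a plane that is contained in $K$ and passes through one of finitely many rays of $Z$. The slice $w_3=1$ of $K$ is the union of a horizontal and a vertical strip, and it contains only horizontal and vertical lines. Infinitely many lines of each kind are needed to cover it, so the rays include one along each of the first two coordinate axes. But then $\lin Z\not\subseteq K$. On the other hand, $K\cup Z$ is a kernel for the plane $Z=\{w_3=0\}$, as these two rays show.\hfill$\diamond$
\end{example}

\section{Stability results for regularized least squares}\label{sec:stab}

We return to \eqref{eq:LS}, with $\bar x\in S(\bar A,\bar b,\bar\lambda)$ and $\bar v$ as in the introduction. Call $S$ \emph{stable} if it is single-valued and Lipschitz near $(\bar A,\bar b,\bar\lambda)$. The converse in the next statement is an instance of ample parametrization \cite{DR}, and it has a short direct proof.

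\begin{proposition}\label{prop:crit}
Condition \eqref{eq:crit} implies that $S$ is stable. The converse holds if $\bar A\bar x\ne\bar b$.
\end{proposition}

\begin{proof}
The generalized Hessian of $r$ is positive semidefinite \cite[Theorem 2.1]{PR}. So $0\in\bar\lambda^{-1}\bar A^T\bar Aw+\partial^2r(\bar x|\bar v)(w)$ forces $\bar Aw=0$, and then $w=0$ by \eqref{eq:crit}. This is the Mordukhovich criterion for the optimality system, which implies stability by \cite[Proposition 3.6(b)]{SHN}.

Conversely, let $\bar y:=(\bar b-\bar A\bar x)/\bar\lambda\ne0$. For $(x,v)\in\gph\partial r$, put
\[
A(v):=\bar A+\bar y(v-\bar v)^T/\|\bar y\|^2,\qquad b(x,v):=A(v)x+\bar\lambda\bar y.
\]
Then $A(v)^T\bar y=v$, so $x\in S(A(v),b(x,v),\bar\lambda)$. Suppose that $w\ne0$ violates \eqref{eq:crit}, and take pairs of points as in Proposition~\ref{prop:limit}(b). The associated data tend to $(\bar A,\bar b)$ and differ by $o(\tau_k)$, while the solutions differ by $\tau_k(w+o(1))$. So $S$ is not stable.
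\end{proof}

Together with Corollaries~\ref{cor:basic} and~\ref{cor:thin}, this extends the first-order test of \cite{CHNS,SHN} to a new class of regularizers.

\begin{corollary}
Let $r$ be semialgebraic with quadratic growth at $(\bar x,\bar v)$. Suppose that $\bar x\in\ri\partial r^*(\bar v)$, $\dim\partial r^*(\bar v)\ge n-1$ and $\bar A\bar x\neq\bar b$. Then $S$ is stable if and only if
\begin{equation}\label{eq:test}
\ker\bar A\cap\para\partial r^*(\bar v)=\{0\}.
\end{equation}
\end{corollary}

At the other extreme, consider a norm whose face is a single ray. Let $n\ge2$, let $\bar x=\bar v=(0,\dots,0,1)$, and identify $\bar v^\perp$ with $\R^{n-1}$. Call $(\bar A,\bar b,\bar\lambda)$ \emph{compatible} if $\bar A^T(\bar b-\bar A\bar x)=\bar\lambda\bar v$. Compatible data have nonzero residual, and the null spaces of their matrices are exactly the subspaces of $\R^{n-1}$. If $\partial r^*(\bar v)=\R_+\bar x$, all compatible data pass the test \eqref{eq:test}.

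\begin{theorem}[Stability patterns of norms]
For every closed symmetric cone $K\subseteq\R^{n-1}$ there is a norm $r$ on $\R^n$, with $\partial r^*(\bar v)=\R_+\bar x$ and quadratic growth at $(\bar x,\bar v)$, such that for all compatible data
\[
S\text{ is stable}\quad\Longleftrightarrow\quad\ker\bar A\cap K=\{0\}.
\]
The norm can be chosen semialgebraic if and only if $K$ is semialgebraic and has empty interior in $\R^{n-1}$.
\end{theorem}

\begin{proof}
Let $g=h^*$ be the function on $\R^{n-1}$ constructed in Theorem~\ref{thm:all} for $K$ and $C=\{0\}$. If $K$ is semialgebraic with empty interior, use the semialgebraic function constructed for Corollary~\ref{cor:thin} instead. Choose $\delta>0$ such that $h$ is Lipschitz and at most $\frac12$ on $\delta\B$, and define the norm
\[
r(x):=\max_{\|u\|\le\delta}\big|\ip{x}{(u,1-h(u))}\big|.
\]
For $x=(ty,t)$ near $\bar x$ we have $r(x)=t(1+g(y))$ and $\nabla r(x)=(u,1-h(u))$, where $u=\nabla g(y)$. Hence the convex cone $\partial r^*(\bar v)$ equals $\R_+\bar x$, and $r$ inherits quadratic growth from $g$. Since $h$ is Lipschitz, Proposition~\ref{prop:limit}(b) gives $\ker\partial^2r(\bar x|\bar v)=K\times\R$. Now apply Proposition~\ref{prop:crit}.

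Conversely, let $r$ be any semialgebraic norm with the stated properties. Applying Proposition~\ref{prop:crit} to matrices with a one-dimensional null space shows that $K=\bar v^\perp\cap\ker\partial^2r(\bar x|\bar v)$. So $K$ is semialgebraic, and $K+\R\bar x$ has empty interior by Corollary~\ref{cor:thin}.
\end{proof}

A general norm can therefore make every compatible design with a nontrivial null space unstable, although \eqref{eq:test} holds. A semialgebraic norm can do so for all null spaces of dimension at least two, by taking $K$ to be a hyperplane. Under quadratic growth, however, it must be stable for almost every one-dimensional null space.

\section{Final remarks}\label{sec:final}

We have classified the kernels of generalized Hessians, both for arbitrary and for semialgebraic convex functions. In general, the face gives a lower bound for the kernel and nothing more. For semialgebraic functions with quadratic growth, a locally polyhedral face also restricts the kernel from above, through projective duality. Some natural questions remain:
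\begin{itemize}
\item[i)] Which kernels occur under quadratic growth at a boundary point of a curved face? Theorems~\ref{thm:all} and~\ref{thm:tame} apply there, but Theorem~\ref{thm:growth} does not.
\item[ii)] The proof of Proposition~\ref{prop:necgrowth} uses Puiseux expansions. Does \eqref{eq:thin} persist for regularizers definable with the exponential function, such as entropic ones?
\item[iii)] Which finite unions of subspaces are kernels of piecewise linear-quadratic functions?
\end{itemize}

\end{document}
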